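\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\title{A Remainder Term for the Bukh--Cox Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Bukh--Cox bound limits the coherence of $n=d+k$ unit vectors in $\C^d$, and it improves on the Welch bound when $k\geq2$ and $n>k^2$. In this range, we strengthen it by an explicit term for every $n$ that is not a multiple of $k^2$. If $k\to\infty$ and $n/k^2$ tends to a non-integer greater than $1$, our gain over the Bukh--Cox bound has the same order as its gain over the Welch bound. If in addition $k-1$ is a prime power, we construct packings showing that the new term is optimal up to a factor of $2+o(1)$. We also prove a real version of the bound.
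\end{abstract}

\section{Introduction}
To pack $n$ lines in $\C^d$ is to choose unit vectors $X=\{x_i\}_{i=1}^n$ whose coherence
\[
\mu(X):=\max_{i\neq j}|\langle x_i,x_j\rangle|
\]
is as small as possible. Write $n=d+k$ with $k\geq 2$. The Welch bound \cite{Welch} states that $1/\mu(X)\leq\sqrt{d(n-1)/k}$. For $n>k^2$, Bukh and Cox \cite{BC} improved this to
\begin{equation}\label{eq:BC}
\frac1{\mu(X)}\leq c_0n-1,\qquad c_0:=\frac{1+(k-1)\sqrt{k+1}}{k^2}.
\end{equation}
Magsino, Mixon and Parshall \cite{MMP} rederived \eqref{eq:BC} by linear programming. Their main theorem is the estimate
\begin{equation}\label{eq:MMP}
\|Y^*Y\|_1\leq c_0n^2
\end{equation}
for the entrywise $1$-norm, where $Y$ is any $\frac nk$-tight frame of $n$ vectors in $\C^k$.

Since then, Glazyrin \cite{Gla} has extended the method to other moments, and Der\k{e}gowska and Lewandowska \cite{DL} have applied it to projection constants. By a theorem of Kobos \cite{Kob}, equality in \eqref{eq:MMP} is attainable exactly when $k^2$ divides $n$ and $\C^k$ contains $k^2$ equiangular lines. That theorem does not quantify the loss for other $n$. Over the reals, Mixon and Parshall \cite{MP} found the optimal packings for $k=2$ and $d\in\{5,6\}$, and Sivashankar, Tang and Wakhare \cite{STW} lowered the real analogue of $c_0$ by $\frac12(2k)^{-4k-8}$ for even $k\geq4$ with $k+2$ not a square.

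This paper quantifies the loss. For a positive integer $D$, let $r$ be the remainder of $n$ modulo $D$, and put
\[
V_D(n):=\frac{r(D-r)}{D}.
\]
For all $k\geq2$ and $n\geq k^2$, we prove
\begin{equation}\label{eq:new}
\|Y^*Y\|_1\leq c_0n^2-\beta\, V_{k^2}(n),\qquad
\frac1{\mu(X)}\leq c_0n-1-\beta\,\frac{V_{k^2}(n)}{n},
\end{equation}
where $\beta>0$ is explicit and equals $\frac12\sqrt k-O(1)$, uniformly in $n$.

To see the size of the new term, let $k\to\infty$ and $n/k^2\to x>1$, and suppose $x$ has fractional part $\theta\neq0$. As bounds on $1/\mu$, \eqref{eq:BC} lies $(\frac{x-1}2+o(1))\sqrt k$ below the Welch bound, and \eqref{eq:new} lies a further $(\frac{\theta(1-\theta)}{2x}+o(1))\sqrt k$ below \eqref{eq:BC}. For $x$ slightly above $1$, the gain of Bukh and Cox is therefore almost doubled. When $k-1$ is a prime power, we show that in this regime $\beta$ cannot exceed $(1+o(1))\sqrt k$. We do not close the remaining factor of $2$.

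We first recall the duality lemma of Bukh and Cox and prove a rank inequality that detects the remainder of $n$. We then use these lemmas to prove \eqref{eq:new}. Last, we construct nearly matching frames and packings, and we treat the real case.

\section{The Bukh--Cox Lemma and a Rank Lemma}
We follow the notation of \cite{MMP}. Thus $N(d,n)$ consists of the matrices in $\C^{d\times n}$ with unit columns, $T(k,n)$ consists of the $Y\in\C^{k\times n}$ with $YY^*=\frac nkI$, and
\[
\gamma(k,n):=\max_{Y\in T(k,n)}\|Y^*Y\|_1 .
\]
The first lemma is due to Bukh and Cox, in the form given in \cite[Lemma 1]{MMP}.

\begin{lemma}\label{lem:dual}
If $n=d+k$ and $X\in N(d,n)$, then $1/\mu(X)\leq\gamma(k,n)/n-1$.
\end{lemma}

\begin{proof}
The kernel of $X$ has dimension at least $k$, so $XY^*=0$ for some $Y\in T(k,n)$. Separating the diagonal terms in $\tr(X^*XY^*Y)=0$ gives $n\leq\mu(X)(\|Y^*Y\|_1-n)$.
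\end{proof}

The proofs of \eqref{eq:MMP} in \cite{BC,DL} rest on the inequality $\operatorname{rank}G\geq(\tr G)^2/\|G\|_F^2$. We start instead from its row-by-row version, due to Fan and Hoffman \cite{FH}. The gain comes from the fact that numbers in $[0,1]$ with a non-integer sum cannot all be $0$ or $1$. Glazyrin and Park \cite{GP} studied related energies of low-rank matrices, and conjectured that balanced repetitions of a basis or an equiangular tight frame are extremal for them. For $b>0$, define the concave function
\[
\varphi_b(x):=\frac{(b+1)x}{b+x}=x+\frac{x(1-x)}{b+x},\qquad 0\leq x\leq1 .
\]

\begin{lemma}\label{lem:rank}
Let $G=(g_{ij})$ be a real symmetric $n\times n$ matrix with unit diagonal, entries in $[-1,1]$, and rank at most $D$, where $D\leq n$. Put $m=\lfloor n/D\rfloor$. Let $u\in\R^n$ satisfy $\sum_iu_i^2=n$, and put $S=(\sum_iu_i)^2$. Then for every $\omega\geq0$,
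\begin{align}
\sum_{i,j}u_i^2g_{ij}^2+\frac{1+\omega}{D}(n^2-S)&\geq\frac{n^2}D,\label{eq:r1}\\
\sum_{i,j}u_i^2\varphi_m(g_{ij}^2)+\frac{1+\omega}{D}(n^2-S)&\geq\frac{n^2}D+\frac{\omega}{\omega+2}V_D(n).\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
Put $s_i=\sum_jg_{ij}^2$, and let $Q$ be the orthogonal projection onto the column space of $G$. Since $1=g_{ii}=\langle Qe_i,Ge_i\rangle$, Cauchy--Schwarz gives $1\leq Q_{ii}s_i$. Summing, we obtain the Fan--Hoffman inequality
\begin{equation}\label{eq:FH}
\sum_i\frac1{s_i}\leq\tr Q\leq D .
\end{equation}
Hence $S\leq D\sum_iu_i^2s_i$. Together with $S\leq n^2$, this proves \eqref{eq:r1}.

Next, put $\psi_i=\sum_j\varphi_m(g_{ij}^2)$. We claim that
\begin{equation}\label{eq:round}
\psi_i\geq s_i,\qquad \psi_i+\frac{m(m+1)}{s_i}\geq2m+1 .
\end{equation}
The first inequality holds because $\varphi_m(x)\geq x$. It implies the second when $(s_i-m)(s_i-m-1)\geq0$, so suppose $m<s_i<m+1$. On the polytope $\{x\in[0,1]^n:\sum_jx_j=s_i\}$, the concave function $\sum_j\varphi_m(x_j)$ is minimized at a vertex. A vertex has $m$ coordinates equal to $1$, one equal to $s_i-m$, and the rest equal to $0$. Thus
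\[
\psi_i\geq m+\varphi_m(s_i-m)=2m+1-m(m+1)/s_i,
\]
as claimed.

Let $h=\omega m$. Expanding the product and using \eqref{eq:round} gives
\[
(\psi_i+h)\Big(h+\frac{m(m+1)}{s_i}\Big)\geq(m+h)(m+1+h).
\]
By \eqref{eq:FH}, it follows that
\[
\sum_i\frac1{\psi_i+h}\leq\Lambda:=\frac{hn+m(m+1)D}{(m+h)(m+1+h)} .
\]
Cauchy--Schwarz now yields $\sum_iu_i^2\psi_i\geq S/\Lambda-hn$. Also, $n\geq mD$ implies $\Lambda\geq D/(1+\omega)$. The left side of \eqref{eq:r2} is therefore at least
\[
\frac{n^2}{\Lambda}-hn=\frac{n^2}D+\frac{\omega n}{\omega n+(m+1)D}\,V_D(n),
\]
where the identity follows from $V_D(n)=(2m+1)n-m(m+1)D-n^2/D$. Finally, $(m+1)D\leq2n$.
\end{proof}

\section{The Refined Bound}

\begin{thm}\label{thm:main}
Let $k\geq2$ and $n\geq k^2$. Put $\alpha=1/\sqrt{k+1}$, $m=\lfloor n/k^2\rfloor$, and
\[
\tau=\min\Big\{1,\ m\,\frac{1-\alpha}{1+\alpha}\Big\},\qquad
\beta=\frac{(1-\alpha)^2}{2\alpha}\cdot\frac{k+2}{k+4}\cdot\tau .
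\]
Then every $Y\in T(k,n)$ satisfies
\[
\|Y^*Y\|_1\leq c_0n^2-\beta\,V_{k^2}(n).
\]
\end{thm}

\begin{proof}
Put $D=k^2$ and $\omega=k+2$, and note that
\begin{equation}\label{eq:const}
\frac1k=\alpha^2+\frac{1-\alpha^2}D,\qquad c_0=\alpha+\frac{1-\alpha}D .
\end{equation}
Write the columns of $Y$ as $y_i=u_iz_i$, with $u_i\geq0$ and $z_i$ a unit vector. Define
\[
t_{ij}=|\langle z_i,z_j\rangle|,\qquad g_{ij}=\frac{t_{ij}^2-\alpha^2}{1-\alpha^2}.
\]
The matrix $G=(g_{ij})$ has unit diagonal, and its entries lie in $[-1,1]$ since $\alpha^2\leq\frac13$. Moreover, $(1-\alpha^2)g_{ij}$ is the inner product of $z_iz_i^*$ and $z_jz_j^*-\alpha^2I$ in the $D$-dimensional real space of Hermitian matrices. Hence $G$ has rank at most $D$.

Tightness gives $\sum_iu_i^2=n$, and $\sum_ju_j^2t_{ij}^2=n/k$ for each $i$. With \eqref{eq:const}, this shows that
\begin{align}
\mathcal E:=\sum_{i,j}(u_jt_{ij}-\alpha u_i)^2
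&=\frac{n^2}k-2\alpha\|Y^*Y\|_1+\alpha^2n^2\nonumber\\
&=2\alpha\big(c_0n^2-\|Y^*Y\|_1\big)+(1-\alpha)^2\frac{n^2}D.\label{eq:E1}
\end{align}
Averaging the terms $(i,j)$ and $(j,i)$, we also have
\begin{equation}\label{eq:E2}
\mathcal E=\sum_{i,j}\Big[u_iu_j(t_{ij}-\alpha)^2+\tfrac12(u_i-u_j)^2(t_{ij}^2+\alpha^2)\Big].
\end{equation}

Let $f(x)=(1-\tau)x+\tau\varphi_m(x)$. For $t\in[0,1]$ and $g=(t^2-\alpha^2)/(1-\alpha^2)$, we claim that
\begin{equation}\label{eq:point}
\frac{(t-\alpha)^2}{(1-\alpha)^2}\geq f(g^2),\qquad
\frac{t^2+\alpha^2}{(1-\alpha)^2}\geq f(g^2)+\frac{1+\omega}D .
\end{equation}
For the first inequality, put $b=(1+\alpha)/(1-\alpha)$. Cauchy--Schwarz gives $(t+\alpha)^2\leq(1+\alpha)(t^2+\alpha)$, and $g\leq(1+g^2)/2$. Therefore
\[
\frac{(t+\alpha)^2}{(1+\alpha)^2}\leq\frac{t^2+\alpha}{1+\alpha}=\alpha+(1-\alpha)g\leq\frac{b+g^2}{b+1}.
\]
It follows that
\[
\frac{(t-\alpha)^2}{(1-\alpha)^2}=g^2\,\frac{(1+\alpha)^2}{(t+\alpha)^2}\geq\varphi_b(g^2)\geq f(g^2),
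\]
where the last step uses $(m+x)/(b+x)\geq\min\{1,m/b\}=\tau$ for $x\geq0$.

For the second inequality, we show that
\begin{equation}\label{eq:slack}
\frac{t^2+\alpha^2}{(1-\alpha)^2}-f(g^2)\geq\frac{\alpha^2}{(1-\alpha)^2}-\frac{2\alpha^4}{(1-\alpha^2)^2}.
\end{equation}
If $t\geq\alpha$, the first inequality of \eqref{eq:point} makes the left side at least $2\alpha t/(1-\alpha)^2$, which suffices. If $t\leq\alpha$, then $f(g^2)\leq2g^2\leq2\alpha^4/(1-\alpha^2)^2$, which also suffices. The right side of \eqref{eq:slack} equals $(k+2\sqrt{k+1})/k^2\geq(k+3)/k^2$, and so \eqref{eq:point} holds.

Now insert \eqref{eq:point} into \eqref{eq:E2}. We have $u_iu_j+\frac12(u_i-u_j)^2=\frac12(u_i^2+u_j^2)$ and $\frac12\sum_{i,j}(u_i-u_j)^2=n^2-S$, where $S=(\sum_iu_i)^2$. Thus
\[
\frac{\mathcal E}{(1-\alpha)^2}\geq\sum_{i,j}u_i^2f(g_{ij}^2)+\frac{1+\omega}D(n^2-S)
\geq\frac{n^2}D+\frac{\tau\omega}{\omega+2}V_D(n).
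\]
The last step is $(1-\tau)$ times \eqref{eq:r1} plus $\tau$ times \eqref{eq:r2}. Comparison with \eqref{eq:E1} completes the proof.
\end{proof}

The new term is positive unless $k^2$ divides $n$. In that case, no improvement is possible if $\C^k$ contains $k^2$ equiangular lines, as Zauner \cite{Zau} conjectured for all $k$. Lemma \ref{lem:dual} converts Theorem \ref{thm:main} into a packing bound.

\begin{cor}\label{cor:main}
Let $k\geq2$ and $n=d+k\geq k^2$. Every $X\in N(d,n)$ satisfies
\[
\mu(X)\geq\Big(c_0n-1-\beta\,\frac{V_{k^2}(n)}n\Big)^{-1}.
\]
\end{cor}

\section{Near-Sharpness via Repeated Frames}
Bukh and Cox attain \eqref{eq:BC} by repeating every vector of an equiangular tight frame (ETF) equally often. We use unequal multiplicities. This splits an eigenvalue that must have multiplicity $k$, and we repair the splitting by adjusting phases.

Let $Z=[z_1\cdots z_L]$ be an ETF of $L>k$ unit vectors in $\C^k$. Put $\Pi_a=z_az_a^*$, so that $\sum_a\Pi_a=\frac LkI$. In this construction, $\alpha$ denotes the common value of $|z_a^*z_b|$ for $a\neq b$. It satisfies $1/k=\alpha^2+(1-\alpha^2)/L$. Define
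\[
c(L)=\alpha+\frac{1-\alpha}L,\qquad \sigma=\frac{\alpha k}L,\qquad\kappa=\frac{(1-\alpha)k}L .
\]
Then $c(L)=(1-\kappa)/(\alpha k)$ and $c(k^2)=c_0$.

Given $n\geq L$, put $m=\lfloor n/L\rfloor$ and choose multiplicities $m_a\in\{m,m+1\}$ with sum $n$. Set
\[
w_a=\frac{m_aL}n=1+\eps_a\in[\tfrac12,2],\qquad \delta^2=\frac1L\sum_a\eps_a^2=\frac{LV_L(n)}{n^2}\leq\frac14,
\]
\[
W=\diag(w),\qquad B=\frac kL\sum_a\eps_a\Pi_a,\qquad F=I+B,\qquad U=\sqrt{\tfrac kL}\,W^{1/2}Z^*F^{-1/2}.
\]
Then $\tr B=0$, $F=\frac kLZWZ^*\succeq\frac12I$, and $U^*U=I$. The matrix $C=\alpha^{-1}(Z^*Z-(1-\alpha)I)$ has unit diagonal and unimodular entries. For real antisymmetric $\phi$, define the Hermitian matrix
\[
H_\phi=\sigma W^{1/2}\big(C_{ab}e^{\ii\phi_{ab}}\big)_{a,b}W^{1/2},\qquad\text{so that}\qquad H_0=UFU^*-\kappa W .
\]
Partition $\{1,\dots,n\}$ into classes of sizes $m_a$, and let $J$ be the $n\times L$ isometry whose columns are their normalized indicator vectors. Then
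\[
\widetilde C_\phi:=\frac n{\alpha k}JH_\phi J^*
\]
equals $C_{ab}e^{\ii\phi_{ab}}$ throughout block $(a,b)$. It too has unit diagonal and unimodular entries.

\begin{thm}\label{thm:frames}
If $\C^k$ contains an ETF of $L>k$ vectors with common inner product modulus $\alpha$, then for every $n\geq L$,
\[
\gamma(k,n)\geq c(L)n^2-\frac{1-\alpha}\alpha V_L(n).
\]
\end{thm}

\begin{proof}
Each $w_a$ equals $p=mL/n$ or $q=(m+1)L/n$, so $w_a^2=(p+q)w_a-pq$. Averaging over $a$ gives $1+\delta^2=p+q-pq$. Since $\tr F=k$, we have $\tr F^{-1}\geq k$, and so
\[
\tr(U^*WU)=\tr\Big(F^{-1}\frac kL\sum_aw_a^2\Pi_a\Big)=(p+q)k-pq\tr F^{-1}\leq k(1+\delta^2).
\]
Consequently,
\begin{equation}\label{eq:trace}
\frac n{\alpha k^2}\tr(U^*H_0U)\geq\frac n{\alpha k}\big(1-\kappa-\kappa\delta^2\big)=c(L)n-\frac{1-\alpha}\alpha\cdot\frac{V_L(n)}n .
\end{equation}
The matrix $Y=\sqrt{n/k}\,(JU)^*$ lies in $T(k,n)$. It satisfies $\|Y^*Y\|_1\geq\tr(\widetilde C_0Y^*Y)$, and this trace is $n$ times the left side of \eqref{eq:trace}.
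\end{proof}

To obtain packings, we call $Z$ \emph{admissible} in either of two cases. For $v\in\R^L$, write $\Theta_v=\sum_av_a\Pi_a\otimes\Pi_a$, and let $P$ be the projection onto the symmetric tensors in $\C^k\otimes\C^k$.
\begin{enumerate}
\item $L=k^2$. Then $\Theta_\one=\frac{2k}{k+1}P$ by \cite{RBSC}.
\item $k-1$ is a prime power, $L=k^2-k+1$, and $z_a=k^{-1/2}(e^{2\pi\ii as/L})_{s\in\mathcal S}$ for a Singer difference set $\mathcal S\subset\mathbb Z/L\mathbb Z$. Such a set has $k$ elements and represents each nonzero residue exactly once as a difference. It exists whenever $k-1$ is a prime power \cite{Singer}, and it yields an ETF \cite{XZG}. Within $\mathcal S$, the equation $s+t=s'+t'$ forces $\{s,t\}=\{s',t'\}$. Hence $\Theta_\one=\frac L{k^2}(2P-P')$, where $P'$ projects onto the span of the $e_s\otimes e_s$.
\end{enumerate}
With $\|\cdot\|$ denoting the operator norm, both cases give
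\begin{equation}\label{eq:design}
\Theta_\one=\xi P-\Xi,\qquad 0\leq\xi\leq2,\qquad\|\Xi\|_F\leq\sqrt k,\qquad\|\Theta_v\|\leq2\|v\|_\infty .
\end{equation}
Below, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\|\cdot\|_4$ is the entrywise $4$-norm. For admissible $Z$, the quantities $L$, $\alpha$, $\sigma$, $\kappa$ have orders $k^2$, $k^{-1/2}$, $k^{-3/2}$, $k^{-1}$. The identity $\|\sum_av_a\Pi_a\|_F^2=(1-\alpha^2)\|v\|_2^2+\alpha^2|\sum_av_a|^2$ and duality give
\begin{equation}\label{eq:bessel}
\Big\|\sum_av_a\Pi_a\Big\|_F^2\leq k\|v\|_2^2,\qquad\sum_a|\tr(\Pi_aA)|^2\leq k\|A\|_F^2 .
\end{equation}
The factor $k$ can be dropped when $\sum_av_a=0$ or $\tr A=0$, respectively; in the latter case the numbers $\tr(\Pi_aA)$ sum to zero. In particular, $\|B\|_F\lesssim\delta$.

For Hermitian $A\in\C^{k\times k}$, define Hermitian $L\times L$ matrices by
\[
\zeta(A)_{ab}=\frac{z_a^*Az_b}{\alpha C_{ab}},\qquad\mathcal N(A)_{ab}=\frac kL\,C_{ab}^2\,z_b^*Az_a,\qquad\mathcal L(A)=\frac kLZ^*AZ-\mathcal N(A).
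\]
These describe a first-order change of phases, since
\begin{equation}\label{eq:phase}
\sigma C_{ab}\cdot2\ii\im\zeta(A)_{ab}=\mathcal L(A)_{ab}.
\end{equation}
The next lemma shows that the $\mathcal N$ terms we need are negligible when compressed to the range of $U$. Put $\eta=\sqrt{(\log k)/k}$.

\begin{lemma}\label{lem:est}
Let $Z$ be admissible, with $k$ larger than an absolute constant, and let $n\geq L$. The multiplicities can be chosen so that $\|B\|\leq8\eta$ and, for every Hermitian $A$:
\begin{enumerate}
\item[(i)] $\|\mathcal L(A)\|\lesssim\|A\|$ and $\|\mathcal L(A)\|_F\lesssim\|A\|_F$;
\item[(ii)] $\|\zeta(A)\|_F\lesssim k^{3/2}\|A\|_F$ and $\|\zeta(A)\|_4\lesssim k^{1/2}\|A\|_F$;
\item[(iii)] $\|U^*W^{-1/2}\mathcal N(A)W^{-1/2}U\|_F\lesssim k^{-1/2}\|A\|_F$ if $\tr A=0$;
\item[(iv)] $\|U^*W^{1/2}\mathcal N(B)W^{1/2}U\|_F\lesssim k^{-1/2}\delta$.
\end{enumerate}
\end{lemma}

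\begin{proof}
The matrix $\frac kLZ^*AZ$ has the same operator and Frobenius norms as $A$, and its entries have the same moduli as those of $\mathcal N(A)$. This gives the Frobenius bounds in (i) and (ii). The other bound in (ii) follows from
\[
\sum_{a,b}|z_a^*Az_b|^4=\tr\big((\Theta_\one(A\otimes A))^2\big)\leq4\|A\|_F^4 .
\]
Next, put $\mathcal M(A)_{ab}=(z_a^*z_b)^2z_b^*Az_a$, so that
\begin{equation}\label{eq:NM}
\mathcal N(A)=\frac k{L\alpha^2}\Big[\mathcal M(A)-(1-\alpha^2)\diag(z_a^*Az_a)\Big].
\end{equation}
By the Schur product theorem, $\mathcal M$ preserves positive semidefiniteness. Also, $\mathcal M(I)=\alpha^2Z^*Z+(1-\alpha^2)I\preceq2I$. Hence $\|\mathcal M(A)\|\leq2\|A\|$, which completes (i).

For (iii) and (iv), define
\[
K_{v,v'}(A)=\sum_{a,b}v_av'_b\tr(\Pi_a\Pi_bA)\,\Pi_a\Pi_b .
\]
By \eqref{eq:NM}, the two matrices in question have the form
\[
\frac{k^2}{L^2\alpha^2}\,F^{-1/2}\Big[K_{v,v}(A)-(1-\alpha^2)\sum_av_a^2\tr(\Pi_aA)\Pi_a\Big]F^{-1/2},
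\]
with $v=\one$ in (iii) and $(v,A)=(w,B)$ in (iv). The prefactor is $O(1/k)$. Since $A$ is traceless, \eqref{eq:bessel} shows that the sum over $a$ has Frobenius norm $O(\sqrt k\|A\|_F)$. It remains to bound $K_{v,v}(A)$.

For any $A'\in\C^{k\times k}$, we have $\tr(K_{v,v'}(A)A')=\tr(\Theta_v\Theta_{v'}(A\otimes A'))$. By \eqref{eq:design}, $\Theta_\one\Theta_v=\xi\Theta_v-\Xi\Theta_v$. So for traceless $A$,
\begin{align*}
|\tr(K_{\one,v}(A)A')|&\leq2\sum_a|v_a\tr(\Pi_aA)\tr(\Pi_aA')|+\|\Xi\Theta_v\|_F\|A\|_F\|A'\|_F\\
&\leq4\sqrt k\,\|v\|_\infty\|A\|_F\|A'\|_F .
\end{align*}
Thus $\|K_{\one,v}(A)\|_F\leq4\sqrt k\|v\|_\infty\|A\|_F$, and the same holds for $K_{v,\one}(A)$. This proves (iii). Since $K_{w,w}=K_{\one,w}+K_{\eps,\one}+K_{\eps,\eps}$, it now suffices to find multiplicities with
\begin{equation}\label{eq:goal}
\|B\|\leq8\eta,\qquad\|K_{\eps,\eps}(B)\|_F\lesssim\sqrt k\,\delta .
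\end{equation}

If $L$ divides $n$, then $\eps=0$ and we are done. Otherwise, let $r=n-mL$, and let the $m_a-m$ be independent Bernoulli variables with mean $r/L$. The $\eps_a$ are then independent, with mean $0$, variance $\delta^2=LV_L(n)/n^2$, and $|\eps_a|\leq1$. We consider three events.

First, $r$ is the mode of $\sum_a(m_a-m)$, and by Chebyshev's inequality this sum is at distance less than $k$ from $r$ with probability at least $\frac34$. So $\sum_am_a=n$ with probability at least $1/(3k)$.

Second, the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} gives $\Pr(\|\sum_aX_a\|\geq t)\leq2k\exp(-t^2/(8\|\sum_aA_a^2\|))$ for independent centered Hermitian $k\times k$ matrices with $X_a^2\preceq A_a^2$, where the $A_a$ are fixed Hermitian matrices. For $A_a=\frac kL\Pi_a$ we have $\|\sum_aA_a^2\|=k/L\leq2/k$. So $\|B\|\leq8\eta$ except with probability at most $2k^{-3}$.

Third, let
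\[
\Omega=\sum_{a,b,c\ \mathrm{distinct}}\eps_a\eps_b\eps_c\tr(\Pi_a\Pi_b\Pi_c)\,\Pi_a\Pi_b .
\]
Each matrix coefficient has Frobenius norm $\alpha^4$, and terms with different sets $\{a,b,c\}$ are uncorrelated. Hence $\mathbb E\|\Omega\|_F^2\leq6L^3\alpha^8\delta^6\lesssim k^2\delta^2$. By Markov's inequality, $\|\Omega\|_F\lesssim k^{3/2}\delta$ except with probability at most $1/(10k)$.

For large $k$, some outcome therefore has all three properties. Fix it, and put $B_2=\sum_a\eps_a^2\Pi_a$, so that $\|B_2\|\leq k$. Sorting terms by coincidences among the indices gives
\[
K_{\eps,\eps}(B)=\frac kL\Omega+\sum_a\eps_a^2\tr(\Pi_aB)\Pi_a+\alpha^2\Big(B_2B+BB_2-\frac{2k}L\sum_a\eps_a^3\Pi_a\Big).
\]
By the bound on $\Omega$ and \eqref{eq:bessel}, the three terms have Frobenius norms $O(\sqrt k\,\delta)$, $O(\sqrt k\,\delta)$ and $O(\delta)$. This proves \eqref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:pack}
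Let $k$ be larger than an absolute constant, and suppose $\C^k$ contains an admissible ETF of $L$ vectors. For every $n=d+k\geq L$, there is an equiangular $X\in N(d,n)$ with
\[
\frac1{\mu(X)}\geq c(L)n-1-\big(\sqrt k+O(\log k)\big)\frac{V_L(n)}n .
\]
\end{thm}

\begin{proof}
Choose multiplicities as in Lemma \ref{lem:est}, and put $\rho=(\log k)/\sqrt k$. Then $\eta=o(\rho)$ and $\rho^2\lesssim\eta$. We first find $\phi$ for which the top eigenvalue of $H_\phi$ has multiplicity $k$.

Let $\mathcal B$ be the ball of Hermitian $k\times k$ matrices with Frobenius norm at most $\rho\delta$. Write a point of $\mathcal B$ as $A+\ell I$ with $\tr A=0$, so that $\|A\|_F\leq\rho\delta$ and $|\ell|\leq\rho$. Define
\[
\phi_{ab}=-2\im\Big(\zeta(B)_{ab}+\frac{\zeta(A)_{ab}}{w_aw_b}\Big).
\]
By (ii), $\|\phi\|_F\lesssim k^{3/2}\delta$ and $\|\phi\|_4^2\lesssim k\delta^2$. Using \eqref{eq:phase} and $|e^{\ii s}-1-\ii s|\leq s^2/2$, we can write $H_\phi+\kappa I=UU^*+E$, where $E=E'+E''$ and
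\begin{align*}
E'&=UBU^*-\kappa\diag(\eps)-W^{1/2}\mathcal L(B)W^{1/2},\\
E''&=-W^{-1/2}\mathcal L(A)W^{-1/2}+R,\qquad\|R\|_F\leq\sigma\|\phi\|_4^2\lesssim k^{-1/2}\delta .
\end{align*}
By (i),
\begin{equation}\label{eq:sizes}
\|E'\|\lesssim\eta,\qquad\|E'\|_F\lesssim\delta,\qquad\|E''\|_F\lesssim\rho\delta .
\end{equation}

Extend the columns of $U$ to an orthonormal basis, and let $E_{11}=U^*EU$, $E_{12}$ and $E_{22}$ be the corresponding blocks of $E$. The definition of $U$ gives
\[
U^*W^{1/2}\big(\tfrac kLZ^*BZ\big)W^{1/2}U=B+B^2,\qquad
U^*W^{-1/2}\big(\tfrac kLZ^*AZ\big)W^{-1/2}U=F^{-1/2}AF^{-1/2}.
\]
Also, by \eqref{eq:bessel},
\[
\|\kappa U^*\diag(\eps)U\|_F\lesssim k^{-2}\Big\|\sum_aw_a\eps_a\Pi_a\Big\|_F\lesssim k^{-1/2}\delta .
\]
The two copies of $B$ in $E_{11}$ cancel. Since $\|B^2\|_F\lesssim\eta\delta$ and $\|F^{-1/2}-I\|\lesssim\eta$, parts (iii) and (iv) yield
\begin{equation}\label{eq:E11}
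\|A+E_{11}\|_F\lesssim\eta\delta .
\end{equation}
For large $k$, \eqref{eq:sizes} gives $(1+\ell)I-E_{22}\succeq\frac12I$. Thus $\Sigma=E_{12}((1+\ell)I-E_{22})^{-1}E_{12}^*$ is defined, and
\begin{equation}\label{eq:Sigma}
\|\Sigma\|_F\leq2\big(\|E'\|\|E'\|_F+2\|E'\|\|E''\|_F+\|E''\|_F^2\big)\lesssim\eta\delta .
\end{equation}

By \eqref{eq:E11} and \eqref{eq:Sigma}, the continuous map $A+\ell I\mapsto A+E_{11}+\Sigma$ sends $\mathcal B$ into itself for large $k$. Brouwer's theorem provides a fixed point, at which $\ell I-E_{11}-\Sigma=0$. This expression is the Schur complement of the positive definite lower right block of $(1+\ell-\kappa)I-H_\phi$. That matrix is therefore positive semidefinite with nullity $k$, as desired. Fix this $\phi$.

Next, we bound the top eigenvalue from below. Put $\zeta'=\zeta(I-F^{-1})$. For $a\neq b$ we have $z_b^*F^{-1}z_a=\alpha\overline{C_{ab}}(1-\overline{\zeta'_{ab}})$, and so
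\begin{align*}
\tr\big(U^*(H_\phi-H_0)U\big)&=\sigma^2\sum_{a\neq b}w_aw_b\operatorname{Re}\Big[(e^{\ii\phi_{ab}}-1)(1-\overline{\zeta'_{ab}})\Big]\\
&\geq-\frac{\sigma^2}2\sum_{a\neq b}w_aw_b\Big[\phi_{ab}(\phi_{ab}+2\im\zeta'_{ab})+\phi_{ab}^2|\zeta'_{ab}|\Big].
\end{align*}
Since $I-F^{-1}=B-B^2F^{-1}$, part (ii) gives $\|\phi+2\im\zeta'\|_F\lesssim k^{3/2}\rho\delta$ and $\|\zeta'\|_F\lesssim k^{3/2}\delta$, with $\im$ taken entrywise. By Cauchy--Schwarz, the last display is at least
\[
-O\big(k^{-3}(k^3\rho\delta^2+k^{5/2}\delta^3)\big)=-O(\rho\delta^2).
\]
Let $\lambda$ be the top eigenvalue of $\frac n{\alpha k}H_\phi$. We have $(1-\alpha)/\alpha\leq\sqrt k$ and $n\rho\delta^2/(\alpha k^2)\lesssim(\log k)V_L(n)/n$. With \eqref{eq:trace}, we conclude that
\[
\lambda\geq\frac n{\alpha k^2}\tr(U^*H_\phi U)\geq c(L)n-\big(\sqrt k+O(\log k)\big)\frac{V_L(n)}n .
\]
In particular, $\lambda>1$ for large $k$, and $\lambda$ is the top eigenvalue of $\widetilde C_\phi$, with multiplicity $k$. As in \cite{BC}, the matrix $(\lambda I-\widetilde C_\phi)/(\lambda-1)$ is then positive semidefinite, of rank $d$, and has unit diagonal. It is the Gram matrix of an equiangular $X\in N(d,n)$ with $1/\mu(X)=\lambda-1$.
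\end{proof}

We can now estimate the amount by which the Bukh--Cox bound misses the optimum, namely
\[
\Delta(k,n):=c_0n-1-\max_{X\in N(n-k,n)}\frac1{\mu(X)} .
\]

\begin{cor}
As $k\to\infty$, the estimates
\[
\Big(\frac12-o(1)\Big)\sqrt k\,\frac{V_{k^2}(n)}n\leq\Delta(k,n)\leq(1+o(1))\sqrt k\,\frac{V_{k^2}(n)}n
\]
hold in each of the following settings:
\begin{enumerate}
\item[(a)] $k-1$ is a prime power and $n/k^2$ tends to a non-integer $x>1$;
\item[(b)] $\C^k$ contains an ETF of $k^2$ vectors and $n\geq k^2$ is arbitrary.
\end{enumerate}
\end{cor}

\begin{proof}
The lower bound is Corollary \ref{cor:main}. In (b), the upper bound is Theorem \ref{thm:pack} with $L=k^2$. In (a), take $L=k^2-k+1$. Then $\alpha=\sqrt{k-1}/k$, so $c_0-c(L)=O(k^{-5/2})$ and $(c_0-c(L))n\to0$. Both $V_L(n)/n$ and $V_{k^2}(n)/n$ tend to $\theta(1-\theta)/x>0$, where $\theta$ is the fractional part of $x$. Theorem \ref{thm:pack} again gives the upper bound.
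\end{proof}

Part (a) is unconditional. Part (b) covers all large $k$ if Zauner's conjecture holds.

We end with the real case, in which Bukh and Cox proved the following without the remainder term.

\begin{thm}\label{thm:real}
Let $k\geq2$, $D=k(k+1)/2$ and $n=d+k\geq D$. Put $\alpha=1/\sqrt{k+2}$, $c_\R=\alpha+(1-\alpha)/D$, and
\[
\beta_\R=\frac{(1-\alpha)^2}{2\alpha}\cdot\frac k{k+4}\cdot\min\Big\{1,\Big\lfloor\frac nD\Big\rfloor\frac{1-\alpha}{1+\alpha}\Big\}.
\]
Then all real $Y\in T(k,n)$ and all real $X\in N(d,n)$ satisfy
\[
\|Y^*Y\|_1\leq c_\R n^2-\beta_\R V_D(n),\qquad\frac1{\mu(X)}\leq c_\R n-1-\beta_\R\frac{V_D(n)}n .
\]
\end{thm}

\begin{proof}
Repeat the proof of Theorem \ref{thm:main} with these values of $D$ and $\alpha$, with $m=\lfloor n/D\rfloor$, and with $\omega=k/2$. Real symmetric matrices form a space of dimension $D$, and \eqref{eq:const} holds with $c_\R$ in place of $c_0$. The right side of \eqref{eq:slack} is now
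\[
\frac{k+1+2\sqrt{k+2}}{(k+1)^2}=\frac1D\Big(\frac k2+\frac{k\sqrt{k+2}}{k+1}\Big)\geq\frac{1+\omega}D .
\]
The other steps are unchanged. For the second inequality, the frame $Y$ in the proof of Lemma \ref{lem:dual} can be taken real when $X$ is real.
\end{proof}

If $D$ does not divide $n$, then $\beta_\R V_D(n)\geq\frac1{36}\cdot\frac23$. For such $n$ with $D<n\leq(2k)^{2k+3}$, Theorem \ref{thm:real} is therefore stronger than the bound of \cite{STW} in the dimensions where the latter applies. That bound remains stronger when $D$ divides $n$, and as $n\to\infty$ with $k$ fixed.

\end{document}
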